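\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb}
\newtheorem{Tm}{Theorem}[section]
\newtheorem{Df}[Tm]{Definition}
\newtheorem{Lm}[Tm]{Lemma}
\newtheorem{Rk}[Tm]{Remark}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\W}{\mathcal{W}}
\newenvironment{pf}{\par\noindent{\bf Proof}\ \ }{\hfill$\Box$\par\medskip}

\title{A short proof of reconstruction from adaptive samples in reproducing kernel subspaces of mixed Lebesgue spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\noindent\textbf{Abstract:} Let $V\subset L^{p,q}(\R^{d+1})$, $1\le p,q\le\infty$, be the range of an idempotent integral operator whose kernel has finite iterated Schur norm and whose modulus of continuity tends to zero in that norm. Jiang and Sun showed that signals in $V$ can be recovered at an exponential rate from sufficiently dense crossing or integrate-and-fire samples. We give a short, self-contained proof for the same algorithms, with rates at least as good. It applies the Schur test to pointwise inequalities, and needs no interpolation of norms, composition of kernels or adjoint operator. We also give a short proof of their frame theorem.

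\medskip
\noindent\textbf{Keywords:} mixed Lebesgue space; reproducing kernel subspace; time encoding machine; Schur test; frame

\medskip
\noindent\textbf{MR Subject Classification:} 94A20, 46E22.

\section{Introduction}

A signal that depends on time and position may be integrable to different powers in the two variables. The mixed Lebesgue spaces of Benedek and Panzone \cite{bp} allow for this. For $1\le p,q\le\infty$, the space $L^{p,q}=L^{p,q}(\R^{d+1})$ and its discrete counterpart $\ell^{p,q}$ have the norms
\[
\|f\|_{L^{p,q}}=\big\|\,\|f(x,y)\|_{L^q_y(\R^d)}\big\|_{L^p_x(\R)},\qquad
\|c\|_{\ell^{p,q}}=\big\|\,\|c(k_1,k_2)\|_{\ell^q_{k_2}(\Z^d)}\big\|_{\ell^p_{k_1}(\Z)}.
\]

A time encoding machine (TEM) samples a signal at instants that the signal itself determines. Recovery from such data was studied by Lazar and T\'oth \cite{lt} for bandlimited signals, and by Gontier and Vetterli \cite{gv} in shift-invariant spaces. Ranges of idempotent integral operators were used as signal spaces in $L^p$ in \cite{ns,cjs}, and in $L^{p,q}$ in \cite{js,gps}.

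Jiang and Sun \cite{js} place a TEM at each point of a countable set $\Gamma=\{y_j\}_{j\in J}\subset\R^d$ with gap $\delta'$, meaning that the balls $B(y_j,\delta')$ cover $\R^d$. Their main result \cite[Theorems 4.3 and 4.5]{js} gives exponentially convergent reconstruction for two kinds of machine, provided that $\delta'$ and the intervals between firings are small enough. We prove it in full as Theorem \ref{main}, using no result of \cite{js}.

The crossing case is already short in \cite{js}, and we keep that argument. The work there lies in the reproducing properties of the space and in the integrate-and-fire case. We shorten it in three places.
\begin{enumerate}
\item[(a)] Point evaluations are bounded in \cite{js} by interpolating between $L^1$ and $L^\infty$ estimates of the kernel, first in space and then in time. Here the bound comes from taking the norm of the indicator function of a ball.
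\item[(b)] Kernel sections are shown there to lie in the space by a second interpolation and an estimate for composed kernels. Here they are $L^1$ limits of functions that the operator already fixes.
\item[(c)] The integrate-and-fire operator is first shown there to be bounded, and then, as in \cite{gv}, its adjoint is computed and compared with the identity. Here one pointwise inequality gives both the convergence of the defining series and the contraction estimate.
\end{enumerate}

Controlling a discretization by the oscillation of a kernel is a standard method of coorbit theory \cite{g,fr}, and the splitting of a product used in (c) belongs to that method. The closest results are \cite[Theorem 4.1]{ns} and \cite[(3.7)]{cjs}. They concern point samples in $L^p$, pass through an adjoint, and take the reproducing properties from a separate theorem. Our constant $r$ in Theorem \ref{main} reduces, when the machine has no leakage, to the expression in \cite{cjs}. In the frame theorem we borrow the Neumann series used for point samples in \cite[proof of Theorem 3.1]{ns}. This lets us omit the estimates for the kernel of a pseudo-inverse made in \cite{js}.

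Section 2 establishes the reproducing properties, and corrects one pointwise identity of \cite{js} that requires a continuous kernel. Section 3 constructs frames. Section 4 proves the reconstruction theorem and does not depend on Section 3.

\section{Reproducing kernel subspaces in $L^{p,q}(\R^{d+1})$}

Fix $1\le p,q\le\infty$, and write $\|f\|=\|f\|_{L^{p,q}}$, $z=(x,y)$ and $w=(s,t)$. For kernels $h$ on $\R^n\times\R^n$ and $H$ on $\R^{d+1}\times\R^{d+1}$, put
\begin{gather*}
\|h\|_{\W^0}=\max\Big\{\sup_a\int|h(a,b)|\,db,\ \sup_b\int|h(a,b)|\,da\Big\},\\
\|H\|_{\W}=\big\|\,\|H(x,y;s,t)\|_{\W^0_{y,t}}\big\|_{\W^0_{x,s}},\qquad
T_Hf(z)=\int H(z,w)f(w)\,dw.
\end{gather*}
As in \cite{js}, the functions integrated in these definitions are understood to be measurable. Let $K$ be a kernel with modulus of continuity
\[
\omega_\rho(z,w)=\sup_{|z'-z|\le\rho,\ |w'-w|\le\rho}|K(z',w')-K(z,w)|,
\]
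and let $T=T_K$. Our hypotheses are those of \cite{js}:
\begin{equation}\label{hyp}
\kappa:=\|K\|_{\W}<\infty,\qquad
\varepsilon_\rho:=\|\omega_\rho\|_{\W}\to0\ \ (\rho\to0),\qquad
T^2=T\ \text{ on }L^{p,q}.
\end{equation}
The signal space is $V=TL^{p,q}=\{f\in L^{p,q}:Tf=f\}$.

The one norm inequality we need is the classical Schur test, used once in each variable. We include the usual proof; see \cite{hv} for more general versions.

\begin{Lm}\label{schur}
If $\|H\|_{\W}<\infty$, then $\big\|T_{|H|}|f|\big\|\le\|H\|_{\W}\|f\|$ for $f\in L^{p,q}$. Moreover, every section $H(z,\cdot)$ or $H(\cdot,w)$ has $L^1$ norm at most $\|H\|_{\W}$.
\end{Lm}
\begin{pf}
For $1\le m<\infty$, H\"older's inequality gives
\[
\Big(\int|h(a,b)g(b)|\,db\Big)^m\le\|h\|_{\W^0}^{m-1}\int|h(a,b)|\,|g(b)|^m\,db.
\]
Integrating in $a$, we see that the kernel $|h|$ acts on $L^m$ with norm at most $\|h\|_{\W^0}$. For $m=\infty$ this is immediate. Minkowski's inequality and the case $m=q$ give
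\[
\big\|(T_{|H|}|f|)(x,\cdot)\big\|_{L^q}\le\int_\R\|H(x,\cdot\,;s,\cdot)\|_{\W^0}\,\|f(s,\cdot)\|_{L^q}\,ds,
\]
and the case $m=p$ proves the first claim. For the second, integrate in space and then in time.
\end{pf}

\begin{Tm}\label{rk}
Assume \eqref{hyp}.
\begin{enumerate}
\item[(i)] There is a constant $C$ such that $\int|K(z,w)f(w)|\,dw\le C\|f\|$ for every $z$ and every $f\in L^{p,q}$. If $f\in V$, its representative $Tf$ is continuous. With this representative, $|f(z)|\le C\|f\|$ and
\begin{equation}\label{osc}
|f(z')-f(z)|\le (T_{\omega_\tau}|f|)(z)\qquad\text{whenever }|z'-z|\le\tau.
\end{equation}
\item[(ii)] $K(\cdot,w)\in V$ for every $w$.
\end{enumerate}
\end{Tm}
\begin{pf}
Fix $\rho>0$ with $\varepsilon_\rho<\infty$, and let $M=|K|+\omega_\rho$. Then $\|M\|_{\W}<\infty$, and
\begin{equation}\label{dom}
|K(z,w)|\le M(z',w')\qquad\text{if }|z'-z|\le\rho\text{ and }|w'-w|\le\rho.
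\end{equation}

(i) By \eqref{dom}, the function $T_M|f|$ is at least $\int|K(z,w)f(w)|\,dw$ throughout the ball $B(z,\rho)$. Taking norms gives the bound, with $C=\|M\|_{\W}/\|\chi_{B(0,\rho)}\|$. For $f\in V$, subtracting the integrals $Tf(z')$ and $Tf(z)$ gives \eqref{osc}. Its right side is at most $\varepsilon_\tau\sup|f|$, so $f$ is continuous.

(ii) Let $b_\tau=\chi_{B(w,\tau)}/|B(w,\tau)|$. Averaging over a ball in the second variable gives
\[
|K(\cdot,w)|\le T_Mb_\rho,\qquad |K(\cdot,w)-Tb_\tau|\le\omega_\tau(\cdot,w).
\]
By Lemma \ref{schur}, the first inequality puts $K(\cdot,w)$ in $L^{p,q}$, and the second shows that $Tb_\tau\to K(\cdot,w)$ in $L^1$ as $\tau\to0$. The operator $T$ fixes each $Tb_\tau$ and is bounded on $L^1=L^{1,1}$. Hence it fixes the limit.
\end{pf}

From now on, point values of an element of $V$ are those of its continuous representative.

\begin{Rk}\rm
Theorem \ref{rk} shows that, for every $w$,
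\begin{equation}\label{rep}
\int K(z,v)K(v,w)\,dv=K(z,w)
\end{equation}
for almost every $z$, and that the left side is continuous in $z$. So \eqref{rep} holds for all $z$ exactly when $K(\cdot,w)$ is continuous. This gives \cite[Theorem 2.4]{js}, except that \eqref{rep} is asserted there at all points without a continuity assumption. That assertion fails for the indicator function $K$ of the diagonal $\{z=w\}$. Indeed, $T=0$ and $\omega_\rho\le\chi_{\{|z-w|\le2\rho\}}$, so \eqref{hyp} holds, while \eqref{rep} is false for $z=w$. The theorems below do not require $K$ to be continuous.
\end{Rk}

\section{Frame property}

Let $p',q'$ be the conjugate exponents, and let $\langle f,g\rangle=\int fg$. Two applications of H\"older's inequality give $\int|fg|\le\|f\|\,\|g\|_{L^{p',q'}}$. When $\|H\|_{\W}<\infty$, let $T_H^*$ be the operator on $L^{p',q'}$ with the transposed kernel $H(w,z)$, which has the same $\W$ norm. Lemma \ref{schur} and Fubini's theorem give $\langle T_Hf,g\rangle=\langle f,T_H^*g\rangle$. The pairing separates points of both spaces, so identities between operators can be transposed. In particular $T^*$ is idempotent, and Theorem \ref{rk} applies to $V^*=T^*L^{p',q'}$.

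\begin{Df}\rm
Let $\Lambda=a\Z^{d+1}$ with $a>0$. A family $\{\widetilde\phi_\lambda\}_{\lambda\in\Lambda}\subset L^{p',q'}$ is a \emph{$(p,q)$-frame} for $V$ if $\|\{\langle f,\widetilde\phi_\lambda\rangle\}\|_{\ell^{p,q}}$ is an equivalent norm on $V$. Such a frame in $V^*$ and a $(p',q')$-frame $\{\phi_\lambda\}\subset V$ for $V^*$ are a \emph{dual pair} if
\[
f=\sum_\lambda\langle f,\widetilde\phi_\lambda\rangle\phi_\lambda\quad(f\in V),\qquad
g=\sum_\lambda\langle g,\phi_\lambda\rangle\widetilde\phi_\lambda\quad(g\in V^*).
\]
\end{Df}

The next result contains \cite[Theorem 3.3]{js}.

\begin{Tm}\label{frame}
Assume \eqref{hyp}. Choose $a>0$ so that $\varepsilon_\rho<1$ for $\rho=a\sqrt{d+1}$, and let $\Lambda=a\Z^{d+1}$. There are families $\{\phi_\lambda\}\subset V$ and $\{\widetilde\phi_\lambda\}\subset V^*$ such that
\begin{enumerate}
\item[(i)] $\{\widetilde\phi_\lambda\}$ is a $(p,q)$-frame for $V$, and $\{\phi_\lambda\}$ is a $(p',q')$-frame for $V^*$;
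\item[(ii)] they are a dual pair;
\item[(iii)] $V=\{\sum c(\lambda)\phi_\lambda:c\in\ell^{p,q}\}$ and $V^*=\{\sum\widetilde c(\lambda)\widetilde\phi_\lambda:\widetilde c\in\ell^{p',q'}\}$.
\end{enumerate}
The series converge absolutely at every point. They also converge in norm when both exponents of the space concerned are finite.
\end{Tm}
\begin{pf}
Let $\chi_\lambda$ be the indicator function of the cube $\lambda+[0,a)^{d+1}$, and put
\[
Dc=\sum_\lambda c(\lambda)\chi_\lambda,\qquad
Ef=a^{-d-1}\sum_\lambda\langle f,\chi_\lambda\rangle\chi_\lambda.
\]
For all exponents we have $\|Dc\|=a^{1/p+d/q}\|c\|_{\ell^{p,q}}$. The averaging operator $E$ has a symmetric kernel of $\W$ norm $1$.

The kernel of $N=T-ET$ is the mean of $K(z,w)-K(z',w)$ over the points $z'$ of the cube containing $z$, so its modulus is at most $\omega_\rho$. Thus $N$ and $N^*$ have norm less than $1$. Neumann series now define bounded operators $P=T(I-N)^{-1}$ and $P^*=(I-N^*)^{-1}T^*$, which are transposes of each other. Since $(I-N)T=ET$, we have $PET=T$, and hence $T^*EP^*=T^*$. Therefore
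\begin{equation}\label{fac}
f=PEf\quad(f\in V),\qquad g=T^*EP^*g\quad(g\in V^*).
\end{equation}

Set $\phi_\lambda=P\chi_\lambda\in V$ and $\widetilde\phi_\lambda=a^{-d-1}T^*\chi_\lambda\in V^*$. For $f\in V$, $g\in V^*$, $c\in\ell^{p,q}$ and $\widetilde c\in\ell^{p',q'}$,
\begin{align}
D\{\langle f,\widetilde\phi_\lambda\rangle\}&=Ef, &
D\{\langle g,\phi_\lambda\rangle\}&=a^{d+1}EP^*g,\label{ana}\\
\sum_\lambda c(\lambda)\phi_\lambda&=PDc, &
\sum_\lambda\widetilde c(\lambda)\widetilde\phi_\lambda&=a^{-d-1}T^*D\widetilde c.\label{syn}
\end{align}
Here \eqref{ana} follows from the definitions. For \eqref{syn}, Theorem \ref{rk} gives
\[
PDc(z)=\langle Dc,P^*K(z,\cdot)\rangle,\qquad
T^*D\widetilde c(z)=\langle K(\cdot,z),D\widetilde c\rangle,
\]
and we split these absolutely convergent integrals over the cubes. For finite exponents, the truncations of a sequence converge to it in norm, so the corresponding series converges in norm too.

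By \eqref{fac}, the bounded maps $E$ on $V$ and $EP^*$ on $V^*$ have bounded left inverses, so \eqref{ana} gives (i). Inserting \eqref{ana} in \eqref{syn} and using \eqref{fac} gives (ii). Finally, the sums \eqref{syn} lie in $V$ and $V^*$, and by (i) and (ii) they exhaust these spaces. This is (iii).
\end{pf}

\section{Timing sampling and reconstruction}

The machine at $y_j$ receives $f(\cdot,y_j)$ and fires at times $x_i^{(j)}$, $i\in\Z$. We assume that it is \emph{$\delta$-dense}:
\[
0<x_{i+1}^{(j)}-x_i^{(j)}\le\delta,\qquad \lim_{i\to\pm\infty}x_i^{(j)}=\pm\infty.
\]
A crossing machine (C-TEM) fires when its input first meets a test function that is known from the earlier firings. It therefore supplies the values $f(x_i^{(j)},y_j)$. An integrate-and-fire machine (IF-TEM) with leakage parameter $\alpha\ge0$ compares a weighted integral of its input with the test function instead, and supplies the numbers
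\[
c_{ij}(f)=\int_{x_i^{(j)}}^{x_{i+1}^{(j)}}e^{\alpha(s-x_{i+1}^{(j)})}f(s,y_j)\,ds.
\]

Let $u_j\ge0$ be measurable functions supported in $B(y_j,\delta')$ with $\sum_ju_j\equiv1$, and let $m_i^{(j)}=(x_{i-1}^{(j)}+x_i^{(j)})/2$. Once the firing times have been recorded, they are held fixed. They define two linear operators on $V$:
\begin{align}
Sg(x,y)&=\sum_{j\in J}\sum_{i\in\Z}g(x_i^{(j)},y_j)\,\chi_{[m_i^{(j)},m_{i+1}^{(j)})}(x)\,u_j(y),\\
Rg(x,y)&=\sum_{j\in J}\sum_{i\in\Z}c_{ij}(g)\,\|u_j\|_{L^1}\,K(x,y;m_{i+1}^{(j)},y_j).\label{R}
\end{align}
That \eqref{R} converges to an element of $V$ is part of the proof below.

\begin{Tm}\label{main}
Assume \eqref{hyp}, let $\Gamma$ have gap $\delta'$, and let the machines be $\delta$-dense. Put $\rho=\sqrt{\delta^2+\delta'^2}$, $\varepsilon=\varepsilon_\rho$ and $\eta=1-e^{-\alpha\delta}$. Let $f\in V$.
\begin{enumerate}
\item[(i)] {\rm(C-TEM)} If $r_1:=\kappa\varepsilon<1$, then the iterates
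\[
f_1=TSf,\qquad f_{n+1}=f_1+(I-TS)f_n
\]
satisfy $\|f-f_n\|\le r_1^n\|f\|$.
\item[(ii)] {\rm(IF-TEM)} If $r:=\kappa(\eta+\varepsilon)+\varepsilon(1+\varepsilon)<1$, then the iterates
\[
f_1=Rf,\qquad f_{n+1}=f_1+(I-R)f_n
\]
satisfy $\|f-f_n\|\le r^n\|f\|$. The statement remains true with $r$ replaced throughout by the constant of \cite[Theorem 4.5]{js},
\[
r_2=\kappa\big[\varepsilon(2\kappa+\varepsilon)+\eta(\kappa+\varepsilon)^2\big].
\]
\end{enumerate}
\end{Tm}
\begin{pf}
We may assume $V\ne\{0\}$. Then $\kappa\ge1$, since $T$ fixes a nonzero function. So each hypothesis implies $\varepsilon<\infty$, and
\[
r=\varepsilon(\kappa+1+\varepsilon)+\eta\kappa\le r_2/\kappa\le r_2.
\]
Thus the assertion about $r_2$ follows from the one about $r$.

With $A=TS$ or $A=R$, and $f_0=0$, the iteration reads $f-f_{n+1}=(I-A)(f-f_n)$. It suffices to show that $A$ maps $V$ into $V$, and that $I-A$ has norm at most $r_1$ or $r$, respectively, on $V$. Fix $g\in V$ and put $G=T_{\omega_\rho}|g|$. By Lemma \ref{schur} and \eqref{osc},
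\begin{equation}\label{G}
\|G\|\le\varepsilon\|g\|,\qquad |g(w')-g(w)|\le G(w)\quad\text{if }|w'-w|\le\rho.
\end{equation}

(i) The number $Sg(w)$ is a convex combination of values $g(w')$ with $|w'-w|\le\rho$. Hence $|g-Sg|\le G$. It follows that $TSg\in V$ and
\[
\|g-TSg\|=\|T(g-Sg)\|\le\kappa\varepsilon\|g\|.
\]

(ii) For $\nu=(i,j)$ and $w=(s,t)$, put
\[
\psi_\nu(w)=\chi_{[x_i^{(j)},x_{i+1}^{(j)})}(s)\,u_j(t),\quad
\gamma_\nu=(m_{i+1}^{(j)},y_j),\quad
g_\nu(w)=e^{\alpha(s-x_{i+1}^{(j)})}g(s,y_j).
\]
Then $\sum_\nu\psi_\nu\equiv1$, and
\begin{align*}
g(z)&=\sum_\nu\int K(z,w)\,g(w)\,\psi_\nu(w)\,dw,\\
Rg(z)&=\sum_\nu\int K(z,\gamma_\nu)\,g_\nu(w)\,\psi_\nu(w)\,dw.
\end{align*}
We compare the integrands at a point $w$ with $\psi_\nu(w)\ne0$. Both $\gamma_\nu$ and $(s,y_j)$ lie within distance $\rho$ of $w$, and the exponential factor lies in $[1-\eta,1]$. So \eqref{G} gives $|g-g_\nu|\le\eta|g|+G$ and $|g_\nu|\le|g|+G$ at $w$. Adding and subtracting $K(z,w)g_\nu(w)$, we obtain
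\begin{multline*}
|K(z,w)g(w)-K(z,\gamma_\nu)g_\nu(w)|\\
\le|K(z,w)|\,(\eta|g|+G)(w)+\omega_\rho(z,w)\,(|g|+G)(w).
\end{multline*}
The right side does not depend on $\nu$. Let $F(z)$ be its integral in $w$. By Lemma \ref{schur},
\[
\|F\|\le\kappa(\eta+\varepsilon)\|g\|+\varepsilon(1+\varepsilon)\|g\|=r\|g\|.
\]

Now multiply the pointwise inequality by $\psi_\nu(w)$, integrate, and sum over $\nu$. This shows that the moduli of the terms of \eqref{R} have sum at most $T_{|K|}|g|+F\in L^{p,q}$. So the series converges absolutely almost everywhere, and the same computation gives $|g-Rg|\le F$. Hence $\|g-Rg\|\le r\|g\|$. Finally, dominated convergence lets us apply $T$ to \eqref{R} term by term, and $T$ fixes each term by Theorem \ref{rk}(ii). Thus $Rg\in V$.
\end{pf}

\begin{Rk}\rm
If $K$ is continuous, the last step and \eqref{rep} show that \eqref{R} equals the continuous representative of $Rg$ at every point. The relative separation of $\Gamma$, which is assumed in \cite{js}, was not used.
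\end{Rk}

\begin{thebibliography}{99}
\bibitem{bp} A. Benedek and R. Panzone, The space $L^p$, with mixed norm, \emph{Duke Math. J.} 28 (1961), 301--324.

\bibitem{cjs} C. Cheng, Y. Jiang and Q. Sun, Sampling and Galerkin reconstruction in reproducing kernel spaces, arXiv:1410.1828.

\bibitem{fr} M. Fornasier and H. Rauhut, Continuous frames, function spaces, and the discretization problem, \emph{J. Fourier Anal. Appl.} 11 (2005), 245--287.

\bibitem{gv} D. Gontier and M. Vetterli, Sampling based on timing: time encoding machines on shift-invariant subspaces, \emph{Appl. Comput. Harmon. Anal.} 36 (2014), 63--78.

\bibitem{gps} P. Goyal, D. Patel and S. Sivananthan, Random sampling in reproducing kernel subspace of mixed Lebesgue spaces, arXiv:2102.08632.

\bibitem{g} K. Gr\"ochenig, Describing functions: atomic decompositions versus frames, \emph{Monatsh. Math.} 112 (1991), 1--42.

\bibitem{hv} N. Holighaus and F. Voigtlaender, Schur-type Banach modules of integral kernels acting on mixed-norm Lebesgue spaces, arXiv:2006.01083.

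\bibitem{js} Y. Jiang and W. Sun, Adaptive sampling of time-space signals in a reproducing kernel subspace of mixed Lebesgue space, arXiv:1904.00727.

\bibitem{lt} A. A. Lazar and L. T. T\'oth, Perfect recovery and sensitivity analysis of time encoded bandlimited signals, \emph{IEEE Trans. Circuits Syst. I} 51 (2004), 2060--2073.

\bibitem{ns} M. Z. Nashed and Q. Sun, Sampling and reconstruction of signals in a reproducing kernel subspace of $L^p(\R^d)$, \emph{J. Funct. Anal.} 258 (2010), 2422--2452; arXiv:0911.0844.
\end{thebibliography}

\end{document}
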